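\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bf Sharp Bounds for the Sample Eigenvalues of Spiked Population Models with Dependent Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider i.i.d.\ samples from a population with finitely many fixed spikes, when the ratio of dimension to sample size tends to $c>0$. The coordinates of a sample may depend on each other in any way. Given the limiting law of the coordinates in the spiked directions, and under uniform integrability conditions, we determine the lowest possible limit in probability of each large sample eigenvalue and, for $c<1$, the highest possible limit of each small one. A spike beyond $1\pm\sqrt c$ then always forces an eigenvalue out of the Marchenko--Pastur interval, but in general not as far as the limit found by Baik and Silverstein. For samples of asymptotically constant length, their limits for the large eigenvalues are the lowest possible.
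\end{abstract}

\section{Introduction}

The eigenvalues of a large sample covariance matrix are biased estimates of the population eigenvalues. Let $p$ be the dimension and $n$ the sample size, and let $p/n\to c$. For standardized independent coordinates, the nonzero sample eigenvalues spread over the Marchenko--Pastur interval $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ \cite{MP}. In the spiked population model of Johnstone \cite{J}, finitely many eigenvalues of the population covariance matrix $T_p$ differ from $1$. Baik and Silverstein \cite{BS} proved that each such eigenvalue $\alpha$ with $|\alpha-1|>\sqrt c$ produces a sample eigenvalue that converges to
\begin{equation}\label{eq:psi}
 \psi(\alpha)=\alpha+\frac{c\alpha}{\alpha-1}.
\end{equation}
Gaussian cases are treated in \cite{BBP,P}.

The samples in \cite{BS} are obtained by applying $T_p^{1/2}$ to vectors with i.i.d.\ entries, and it is noted there that this does not cover all random vectors. For general vectors the bias can be much worse. For instance, a uniformly chosen coordinate vector multiplied by $\pm\sqrt p$ has covariance $I$, and the largest sample eigenvalue diverges. This paper asks how much \emph{better} it can be.

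Suppose for example that there is one spike $\alpha>1+\sqrt c$, and that the law of the corresponding coordinate $\zeta$ is given. Can the other coordinates be arranged so that the largest sample eigenvalue stays at $(1+\sqrt c)^2$? Can it be brought below $\psi(\alpha)$, and if so, how far? The first answer is no. The second is yes, unless $|\zeta|$ is constant. The lowest possible limit is the least $z$ for which some function $w(\zeta)\ge1$ satisfies
\begin{equation}\label{eq:intro}
 \E\Bigl(w+\frac zw\Bigr)\le z+1-c,\qquad \E\bigl(w|\zeta|^2\bigr)\le z .
\end{equation}
Allowing only constant $w$ gives $\psi(\alpha)$.

Formula \eqref{eq:psi} has been extended to arbitrary spiked coordinates that are independent of the others \cite{BY}, to rotationally invariant models \cite{BGN}, and to vectors whose quadratic forms concentrate \cite{WWF}. Without spikes, the extreme eigenvalues converge to the Marchenko--Pastur edges under tail conditions on projections \cite{CT}. All of these results restrict the dependence among the coordinates. Bounds that hold without such restrictions are known for some averages over the spectrum, namely the trace of the inverse \cite{M} and the first four moments of a random subframe \cite{HZG}. We know of no earlier sharp bound of this kind for spiked eigenvalues. Our results (i) allow arbitrary dependence, (ii) cover every spike, large or small, with any multiplicity, and (iii) are attained by explicit distributions.

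\subsection{Model}

Fix $r\ge1$ and $\alpha_1\ge\dots\ge\alpha_r>0$. For each $p$, let $x_1,\dots,x_n$ be independent copies of a real or complex random vector $x$ of dimension $p$ with
\[
 \E\,xx^*=T_p=\diag(\alpha_1,\dots,\alpha_r,1,\dots,1).
\]
The diagonal form is only a choice of basis. Let $s_1^{(p)}\ge\dots\ge s_p^{(p)}$ be the eigenvalues of $B_p=\frac1n\sum_i x_ix_i^*$. Throughout, $p\to\infty$ and $p/n\to c\in(0,\infty)$.

Write $x=(\zeta,y)$. We call $\zeta\in\C^r$ the \emph{score} and $y\in\C^{p-r}$ the \emph{noise}. We use two conditions.
\begin{itemize}
\item[(A)] The law of $\zeta$ converges weakly to a law $\nu$ with $\int\zeta\zeta^*\,d\nu=\diag(\alpha_1,\dots,\alpha_r)$.
\item[(B)] The variables $|y|^2/p$ are uniformly integrable.
\end{itemize}
Up to passing to subsequences, (A) says that $|\zeta|^2$ is uniformly integrable. So the two conditions only prevent the variance from being carried by events of vanishing probability. The model of \cite{BS} satisfies (B), and it satisfies (A) along subsequences.

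For $z>0$, let $\cW(z)$ be the set of measurable functions $w$ on $\C^r$, called \emph{weights}, that take values in the closed interval with endpoints $1$ and $\sqrt z$ and satisfy
\begin{equation}\label{eq:W}
 \int\Bigl(w+\frac zw\Bigr)d\nu\le z+1-c .
\end{equation}
Put $D_w=\int w\,\zeta\zeta^*\,d\nu$, and let $\lambda_j$ denote the $j$th largest eigenvalue. For $1\le j\le r$ define
\begin{align}
 L_j^+&=\inf\{z>1:\ \lambda_j(D_w)\le z\text{ for some }w\in\cW(z)\},\label{eq:L+}\\
 L_j^-&=\sup\{0<z<1:\ \lambda_j(D_w)\ge z\text{ for some }w\in\cW(z)\}\qquad(c<1).\label{eq:L-}
\end{align}
These numbers depend only on $c$ and $\nu$.

\subsection{Results}

\begin{thm}[large eigenvalues]\label{thm1}
Let $c>0$ and $1\le j\le r$.
\begin{itemize}
\item Under (A) and (B), for every $\epsilon>0$,
\[
 \PP\bigl(s_j^{(p)}\ge L_j^+-\epsilon\bigr)\to1 .
\]
\item Under (A) alone, $\liminf\E\, s_1^{(p)}\ge L_1^+$.
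\item For every $\nu$ as in (A) there is a bounded function $\tau\ge0$ with $\int\tau\,d\nu=1$, depending on $j$, with the following property. If $\zeta$ has law $\nu$, $g$ is an independent standard real Gaussian vector, and $y=\sqrt{\tau(\zeta)}\,g$, then $s_j^{(p)}\to L_j^+$ in probability.
\end{itemize}
\end{thm}

\begin{thm}[small eigenvalues]\label{thm2}
Let $0<c<1$ and $1\le j\le r$.
\begin{itemize}
\item Under (A), for every $\epsilon>0$,
\[
 \PP\bigl(s_{p-r+j}^{(p)}\le L_j^-+\epsilon\bigr)\to1 .
\]
\item For every $\nu$ as in (A) there is a model $y=\sqrt{\tau(\zeta)}\,g$ of the above form in which $s_{p-r+j}^{(p)}\to L_j^-$ in probability.
\end{itemize}
\end{thm}

The next theorem compares these bounds with the limits in \cite{BS}. Statements about $L_j^-$ assume $c<1$, and $e_j$ is the $j$th coordinate vector.

\begin{thm}[values of the bounds]\label{thm3}
Let $1\le j\le r$.
\begin{itemize}
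\item If $\alpha_j\le1+\sqrt c$, then $L_j^+=(1+\sqrt c)^2$. Otherwise
\begin{equation}\label{eq:range+}
 (1+\sqrt c)^2<L_j^+\le\psi(\alpha_j).
\end{equation}
\item If $\alpha_j\ge1-\sqrt c$, then $L_j^-=(1-\sqrt c)^2$. Otherwise
\begin{equation}\label{eq:range-}
 \psi(\alpha_j)\le L_j^-<(1-\sqrt c)^2.
\end{equation}
\item The comparison with $\psi(\alpha_j)$ in \eqref{eq:range+} and \eqref{eq:range-} is strict if $\alpha_j$ is simple and $|e_j^*\zeta|$ is not $\nu$-a.s.\ constant. If $|e_j^*\zeta|$ is $\nu$-a.s.\ constant, it is an equality in \eqref{eq:range+} for $j=1$ and in \eqref{eq:range-} for $j=r$.
\item With the spikes fixed,
\[
 \inf_\nu L_j^+=\max\{\alpha_j,(1+\sqrt c)^2\},\qquad
 \sup_\nu L_j^-=\min\{\alpha_j,(1-\sqrt c)^2\}.
\]
\end{itemize}
\end{thm}

Thus, under (A) and (B), every spike beyond a critical value puts one more sample eigenvalue a fixed distance outside the Marchenko--Pastur interval. The examples that improve on $\psi(\alpha_j)$ have noise of random length. For the large eigenvalues this cannot be avoided.

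\begin{thm}[constant length]\label{thm4}
Assume (A) and that $|y|^2/p\to1$ in probability. If $\alpha_j>1+\sqrt c$, then for every $\epsilon>0$,
\[
 \PP\bigl(s_j^{(p)}\ge\psi(\alpha_j)-\epsilon\bigr)\to1 .
\]
\end{thm}

Subject to (A), this covers the model of \cite{BS} when the independent entries of each sample are replaced by signs $\pm1$ that are merely uncorrelated.

\subsection{Discussion}

Let $r=1$, and suppose that $\zeta=\pm\sqrt{\alpha/\rho}$ with total probability $\rho$ and $\zeta=0$ otherwise. By Jensen's inequality we may take $w$ constant on $\{\zeta\ne0\}$, and the best value at $0$ is $\sqrt z$. Hence, for $|\alpha-1|>\sqrt c$, the bound is the least $z\ge\alpha$ (for a large spike) or the greatest $z\le\alpha$ (for a small spike) such that
\[
 \rho\,(\alpha+z/\alpha)+2(1-\rho)\sqrt z\le z+1-c .
\]
The table gives the values for $c=0.5$ and the three spikes simulated in \cite{BS}, taken one at a time. For $\rho=1/3$ and symmetric signs, the first five moments of $\zeta$ are Gaussian.

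\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline & $\alpha=0.1$ & $\alpha=3$ & $\alpha=4$\\ \hline
$\rho=1$, where the bound is $\psi(\alpha)$ & 0.04444 & 3.75 & 4.66667\\ \hline
$\rho=1/3$ & 0.06001 & 3.27849 & 4\\ \hline
$\rho\to0$ & 0.08579 & 3 & 4\\ \hline
\end{tabular}
\end{center}

Even an exactly Gaussian score $\zeta=\sqrt\alpha\,\xi$ allows almost all of the bias of a large spike to be removed. Take $w=2$ on a set $\{|\xi|\le\delta\}$ of probability $2c/(\alpha-2)$, and $w=1$ elsewhere. This gives $L_1^+-\alpha=O(\alpha^{-2})$ as $\alpha\to\infty$, whereas $\psi(\alpha)-\alpha\to c$.

Condition (B) cannot be dropped from the first part of Theorem \ref{thm1}. Multiply $y$ by an independent factor that equals $n$ with probability $n^{-2}$ and $0$ otherwise. Then $T_p$ is unchanged, but $s_j^{(p)}\to\alpha_j$ in probability. We also point out that our bounds hold in probability, that one model need not attain them for several $j$ at once, and that an eigenvalue outside the Marchenko--Pastur interval need not be isolated.

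Several ingredients come from earlier work. Our extremal examples are close relatives of the weighted Gaussian matrices used in phase retrieval \cite{LL,MM}, whose weights are optimized in \cite{LAL}, and we analyze them in the same way. Applying Jensen's inequality to leave-one-out quadratic forms is the idea behind the bound in \cite{M}. Rank one updates of a resolvent at a real point are used in \cite{SV,CT}. That constant length and bounded marginal moments give the Marchenko--Pastur law is shown in \cite{B}.

The main new step is Lemma \ref{lem:off}. The spiked eigenvalues are governed by a quadratic form in the scores. Its off-diagonal part vanishes in the limit in the classical models, but there is no reason for this when score and noise are dependent. We show that it has a definite sign on average, because it expands into positive definite kernels of two independent samples.

Section \ref{sec:known} collects known results. Section \ref{sec:weight} extracts a weight from an arbitrary sample distribution, and Section \ref{sec:proof} proves the theorems.

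\section{Results of Bai, Choi and Silverstein, and two lemmas}\label{sec:known}

The following facts are used only for the examples. They are the cited results with the roles of the two dimensions exchanged.

\begin{prop}\label{prop:known}
Let $\tau,\tau_1,\tau_2,\dots$ be i.i.d., bounded and nonnegative, with mean $1$. Let $g_i$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of the $\tau_i$, where $d/n\to c$. Set
\[
 S=\frac1n\sum_{i=1}^n\tau_ig_ig_i^*,\qquad f(\gamma)=\frac c\gamma+\E\frac{\tau}{1-\gamma\tau}.
\]
\begin{itemize}
\item[(i)] \cite{MP,SB} The empirical spectral distribution of $S$ converges a.s.\ to a compactly supported law $F$.
\item[(ii)] \cite{SC} For real $t\notin\supp F$, the number $\gamma(t)=c\int(t-\lambda)^{-1}dF(\lambda)$ satisfies $f(\gamma(t))=t$. Conversely, if $\gamma\ne0$, $1/\gamma$ is outside the support of $\tau$, and $f'(\gamma)<0$, then $f(\gamma)\notin\supp F$.
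\item[(iii)] \cite{BaiS98} The largest eigenvalue of $S$ converges a.s.\ to $\max\supp F$.
\item[(iv)] \cite[Theorem 1.2]{BaiS99} If $\PP(\tau>0)>c$, the smallest eigenvalue of $S$ converges a.s.\ to $\min\supp F=\max_{\gamma<0}f(\gamma)$.
\end{itemize}
\end{prop}

We treat both ends of the spectrum together, with $\sigma=1$ for large eigenvalues and $\sigma=-1$ for small ones. We say that $\lambda$ is \emph{beyond} $z$ if $\sigma\lambda>\sigma z$. Let $\cN(M,z)$ be the number of eigenvalues of $M$ beyond $z$, and let $[m]=\{1,\dots,m\}$.

Given pairs $(\zeta_i,v_i)\in\C^r\times\C^d$ and a finite index set $U$, let $\Xi_U$ and $V_U$ be the matrices with columns $\zeta_i$ and $v_i$, $i\in U$. Set
\[
 B_U=\begin{pmatrix}\Xi_U/\sqrt n\\ V_U\end{pmatrix}\begin{pmatrix}\Xi_U/\sqrt n\\ V_U\end{pmatrix}^{*},
 \qquad S_U=V_UV_U^* .
\]
For $z>0$ outside the spectrum of $S_U$, set
\[
 G_U=(z-S_U)^{-1},\qquad N_U=I+V_U^*G_UV_U=(I-V_U^*V_U/z)^{-1},\qquad H_U=\frac1n\,\Xi_UN_U\Xi_U^* .
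\]
The Schur complement of $z-S_U$ in $z-B_U$ is $z-H_U$. Hence
\begin{equation}\label{eq:inertia}
 \cN(B_U,z)=\cN(S_U,z)+\cN(H_U,z).
\end{equation}

\begin{lem}\label{lem:block}
Let $U$ and $J$ be disjoint, and let $z>0$ be an eigenvalue of neither $S_U$ nor $S_{U\cup J}$. Put $Q=V_J^*G_UV_J$ and $\tilde\Xi=\Xi_J+\Xi_UV_U^*G_UV_J$. Then the $J\times J$ block of $N_{U\cup J}$ is $(I-Q)^{-1}$, and
\[
 G_{U\cup J}-G_U=G_UV_J(I-Q)^{-1}V_J^*G_U,\qquad
 H_{U\cup J}-H_U=\tfrac1n\,\tilde\Xi(I-Q)^{-1}\tilde\Xi^* .
\]
If moreover $\cN(S_U,z)=\cN(S_{U\cup J},z)$, then $I-Q\ge\|N_{U\cup J}\|^{-1}I$.
\end{lem}

\begin{proof}
The identities follow from block inversion and the Woodbury formula, using $N_UV_U^*=zV_U^*G_U$. Under the last hypothesis, the eigenvalues of $S_U+tV_JV_J^*$ do not meet $z$ for $0\le t\le1$, since they are monotone in $t$. So $\det(I-tQ)\ne0$ for these $t$, and $I-Q$ is positive definite. Its inverse is a block of $N_{U\cup J}$.
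\end{proof}

\begin{lem}\label{lem:sample}
Let $u_{ij}=u_{ji}$, $i,j\in[m]$, be complex numbers with $u_{ii}=0$. Let $J$ be a uniformly random subset of $[m]$ of size $k\ge4$, and let $\pi_t=\PP([t]\subset J)$. Put $\Sigma_1=\sum_i|\sum_ju_{ij}|^2$ and $\Sigma_2=\sum_{i,j}|u_{ij}|^2$. Then, with an absolute constant $C$,
\[
 \E\Bigl|\pi_2^{-1}\sum_{i,j\in J}u_{ij}-\sum_{i,j}u_{ij}\Bigr|^2\le C\frac mk\,\Sigma_1+C\frac{m^2}{k^2}\,\Sigma_2 .
\]
\end{lem}

\begin{proof}
Sorting the terms by the number of distinct indices gives
\[
 \E\Bigl|\sum_{i,j\in J}u_{ij}\Bigr|^2=\pi_4\Bigl|\sum_{i,j}u_{ij}\Bigr|^2+4(\pi_3-\pi_4)\Sigma_1+2(\pi_2-2\pi_3+\pi_4)\Sigma_2 .
\]
Since $\pi_4\le\pi_2^2$, the variance of this sum is at most $4\pi_3\Sigma_1+2\pi_2\Sigma_2$.
\end{proof}

\section{Determination of a weight}\label{sec:weight}

In this section $(\zeta_i,v_i)$, $i\ge1$, are i.i.d.\ with a law depending on $n$, and $d/n\to c$. Put $K=\log\log n$. We assume the following.
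\begin{itemize}
\item[(a)] $|\zeta_1|^2\le K$ and $|v_1|^2\le K$.
\item[(b)] $\zeta_1$ converges in law to $\nu$, and $|\zeta_1|^2$ is uniformly integrable.
\item[(c)] $\Sigma:=n\E\,v_1v_1^*\le I$. If $\sigma=1$, then also $\tr(I-\Sigma)=o(n)$.
\end{itemize}
For deterministic Hermitian $M$ and a scalar random variable $\varphi$, the bound $\Sigma\le I$ gives
\begin{equation}\label{eq:basic}
 \E|v_1^*Mv_1|\le\frac{\|M\|_1}n,\qquad
 \E|v_1^*Mv_2|^2\le\frac{\|M\|_2^2}{n^2},\qquad
 n\,|\E\,\varphi v_1|^2\le\E|\varphi|^2 .
\end{equation}
Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

\begin{prop}\label{prop:main}
Assume (a)--(c). Let $0\le\ell<r$ and $n_0/n\to1$, and let $z_0>0$ be beyond $1$. Suppose that
\begin{equation}\label{eq:hyp}
 \PP\bigl(\cN(B_{[n_0]},z_0)\le\ell\bigr)\ge\delta>0
\end{equation}
along a subsequence. Then there are $z$ arbitrarily close to $z_0$ and $w\in\cW(z)$ with $\cN(D_w,z)\le\ell$.

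If in addition $\sigma=1$, $|v_1|$ is bounded by a constant, and $|v_1|^2\to c$ in probability, then $w$ can be taken constant.
\end{prop}

The proof occupies the rest of the section. We pass to subsequences freely, and $C$ denotes constants independent of $n$.

\subsection{A stable event}

Choose $\ell+1$ disjoint intervals $[z-\eta,z+\eta]\subset(0,\infty)$ beyond $z_0$ and as close to it as desired. For each of them and each $0\le h\le\ell$, consider the event
\[
 A(U)=\bigl\{\cN(B_U,z)\le\ell,\ \ \cN(S_U,z)=h,\ \ S_U\text{ has no eigenvalue in }[z-\eta,z+\eta]\bigr\}.
\]
If $\cN(B_U,z_0)\le\ell$, then by interlacing one of these $(\ell+1)^2$ events occurs. Since eigenvalues increase with $U$,
\begin{equation}\label{eq:convex}
 A(U)\cap A(U'')\subset A(U')\qquad\text{whenever }U\subset U'\subset U''.
\end{equation}
In particular, the indicator of $A([m])$ changes at most twice as $m$ increases. Therefore
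\[
 \sum_m\PP\bigl(A([m])\,\triangle\,A([m-t])\bigr)\le2t .
\]

Let $k=\lceil n^{0.6}\rceil$. The bound \eqref{eq:hyp} remains true with $n_0$ replaced by any $m\le n_0$ if $\sigma=1$, and by any $m\ge n_0$ if $\sigma=-1$. Average over the $\lceil n^{0.9}\rceil$ such values of $m$ nearest to $n_0$. We find one $m$ such that, for all $(\ell+1)^2$ events, the probability of the symmetric difference is $O(tn^{-0.9})$ for both $t=1$ and $t=k$. For this $m$, one of the events has probability at least $\delta/(\ell+1)^2$. Along a subsequence, its parameters $z$ and $h$ are fixed.

From now on, symbols without a subscript refer to the index set $[m]$. The subscript $0$ refers to $U_0=[m]\setminus[k]$, a superscript $(i)$ refers to $[m]\setminus\{i\}$, and $A'$, $G'$ refer to $[m]\setminus\{1,2\}$. By exchangeability,
\begin{equation}\label{eq:stable}
 \PP(A)\ge\delta/(\ell+1)^2,\qquad \PP(A\triangle A^{(1)})\le Cn^{-0.9},\qquad \PP(A\triangle A_0)\le Cn^{-0.3}.
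\end{equation}
On $A(U)$ we have
\[
 \|G_U\|\le1/\eta,\qquad \|N_U\|\le C_0:=z/\eta,\qquad \|V_U^*G_U\|\le C,
\]
and the negative part of $\sigma G_U$ has rank $h$.

Let $\omega(q)=1/\max\{1-q,1/C_0\}$. This function is bounded, Lipschitz and nondecreasing, and $\omega(0)=1$. Let $\cF$ be generated by the samples in $U_0$, and write $\E_0=\E(\,\cdot\,|\cF)$. On $A_0$ define
\[
 q_i=v_i^*G_0v_i,\qquad w_i=\omega(q_i)\quad(i\le k),\qquad
 D=\E_0\,w_1\zeta_1\zeta_1^*,\qquad b=\sqrt n\,\E_0\,w_1v_1\zeta_1^* .
\]
The weight will come from a limit of $w_1$. Note that $\|D\|\le C$, and $\|b\|\le C$ by \eqref{eq:basic}.

Suppose that $U_0\subset U\subset[m]\setminus\{1\}$. On $A_0\cap A(U)$ the matrix $G_U-G_0$ is bounded and has rank at most $k$. Writing $\E_1$ for integration over the first sample, we obtain on this event
\begin{equation}\label{eq:wstable}
 \E_1\bigl|\omega(v_1^*G_Uv_1)-w_1\bigr|\le Ck/n .
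\end{equation}

\subsection{The diagonal part}

Let $O=\frac1n\sum_{i\ne j}N_{ij}\zeta_i\zeta_j^*$ be the off-diagonal contribution to $H$.

\begin{lem}\label{lem:diag}
We have
\begin{align}
 &\E\,1_{A\cap A_0}\|H_0-D-O\|\to0,\label{eq:HDO}\\
 &\E\,1_{A_0}\bigl(\E_0[w_1+z/w_1]-(z+1-c)\bigr)_+\to0.\label{eq:constraint}
\end{align}
\end{lem}

\begin{proof}
By exchangeability, the averages of $N_{ii}\zeta_i\zeta_i^*$ over $[m]$ and over $[k]$ differ on $A$ by at most $CK/\sqrt k$ in $L^2$. On $A\cap A_0$, Lemma \ref{lem:block} and \eqref{eq:convex} give $N_{ii}=\omega(v_i^*G^{(i)}v_i)$ for $i\le k$. By \eqref{eq:wstable}, replacing these entries by $w_i$ costs at most $CKk/n$ in $L^1$. Given $\cF$, the matrices $w_i\zeta_i\zeta_i^*$, $i\le k$, are i.i.d.\ with mean $D$ and norm at most $CK$. Hence $H-O-D\to0$ in $L^1$ on $A\cap A_0$.

On the same event, Lemma \ref{lem:block} gives
\[
 \|H-H_0\|\le\frac{C_0}n\sum_{i\le k}|\zeta_i+\Xi_0V_0^*G_0v_i|^2 .
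\]
Since $\|\Xi_0V_0^*G_0\|_2^2\le CKn$ on $A_0$, the right side has conditional mean at most $CKk/n$. This proves \eqref{eq:HDO}.

The first paragraph, with $1$ in place of $\zeta_i\zeta_i^*$, shows that $\frac1n\tr N-\E_0w_1\to0$ in $L^1$ on $A\cap A_0$. On this event $\tr N=m-d+z\tr G$ and $|\tr G-\tr G_0|\le Ck$. Using \eqref{eq:stable}, we get
\[
 \E_0w_1=1-c+\frac zn\tr G_0+o(1)\qquad\text{in $L^1$ on $A_0$}.
\]
By \eqref{eq:convex} and Lemma \ref{lem:block}, $1/w_1=1-q_1$ on $A\cap A_0$. On $A_0\setminus A$ both sides are at most $CK$ in absolute value. Hence
\[
 \E_0(1/w_1)=1-\frac1n\tr G_0+\frac1n\tr(I-\Sigma)G_0+o(1)\qquad\text{in $L^1$ on $A_0$}.
\]
If $\sigma=1$, then $\tr(I-\Sigma)G_0=o(n)$ by (c). If $\sigma=-1$, the positive part of $G_0$ has rank $h$, so $\tr(I-\Sigma)G_0\le h/\eta$. Adding $z$ times the second display to the first gives \eqref{eq:constraint}.
\end{proof}

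\subsection{The off-diagonal part}

\begin{lem}\label{lem:off}
Let $a\in\C^r$ be an $\cF$-measurable unit vector such that $\sigma(ba)^*G_0(ba)\ge0$ on $A_0$. Then
\[
 \liminf\ \sigma\,\E\bigl[1_{A\cap A_0}\,a^*Oa\bigr]\ge0 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: reduction to two samples.} Apply Lemma \ref{lem:sample} to each entry of the array $\frac1{2n}(N_{ij}\zeta_i\zeta_j^*+N_{ji}\zeta_j\zeta_i^*)$, $i\ne j$. On $A$ we have $\Sigma_1,\Sigma_2\le CK^2/n$, because $\|N\|\le C_0$. By exchangeability,
\[
 \E\,1_A\Bigl\|O-\frac1{n\pi_2}\sum_{\substack{i,j\le k\\ i\ne j}}N_{ij}\zeta_i\zeta_j^*\Bigr\|^2\le CK^2\Bigl(\frac1k+\frac n{k^2}\Bigr)\to0 .
\]
Permuting the first $k$ samples does not change $a$ or $A\cap A_0$. So, with $\xi_i=\zeta_i^*a$, it suffices to prove that
\begin{equation}\label{eq:goal}
 \liminf\ \sigma n\,\E\bigl[1_{A\cap A_0}\,\bar\xi_1N_{12}\xi_2\bigr]\ge0 .
\end{equation}
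This expectation, like those below, is real by the symmetry between the first two samples.

\emph{Step 2: expansion.} On $A'$, put $Q_{st}=v_s^*G'v_t$ and $w_s'=\omega(Q_{ss})$ for $s,t\in\{1,2\}$, and put $\kappa=w_1'w_2'|Q_{12}|^2$. There $|Q_{st}|\le CK$, and \eqref{eq:basic} gives
\begin{equation}\label{eq:Q12}
 \E\,1_{A'}|Q_{12}|^2\le C/n .
\end{equation}
On $A\cap A_0$, Lemma \ref{lem:block} shows that $w_s'=1/(1-Q_{ss})$ and
\[
 N_{11}=\frac{w_1'}{1-\kappa},\qquad N_{12}=\frac{w_1'w_2'Q_{12}}{1-\kappa}.
\]
Since $0<N_{11}\le C_0$, the first identity gives $1-\kappa\ge1/(CK)$. Let $t_0=\lceil K^2\rceil$ and define on $A'$
\[
 \tilde N=\sum_{t=0}^{t_0}(w_1'w_2')^{t+1}Q_{12}|Q_{12}|^{2t}.
\]
On $A\cap A_0$ we have $|N_{12}-\tilde N|=|N_{12}|\kappa^{t_0+1}\le C|Q_{12}|^2e^{-K/C}$. By \eqref{eq:Q12}, replacing $N_{12}$ by $\tilde N$ in \eqref{eq:goal} costs at most $CKe^{-K/C}\to0$. Below we use that $(CK)^{Ct_0}=n^{o(1)}$.

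\emph{Step 3: passage to a product event.} Let $\Omega=A_0\cap A^{(1)}\cap A^{(2)}$. By \eqref{eq:convex}, $A\cap A_0\subset\Omega\subset A'$. On $\Omega$ we have $G'v_2=(1-Q_{22})G^{(1)}v_2$, and so
\[
 |\bar\xi_1\tilde N\xi_2|\le n^{o(1)}|v_1^*G^{(1)}v_2| .
\]
On $A^{(1)}$ we have $\sum_{j=2}^m|v_1^*G^{(1)}v_j|^2\le CK$. The event $A^{(1)}\setminus A$ is symmetric in the samples $2,\dots,m$. Therefore the Cauchy--Schwarz inequality and \eqref{eq:stable} give
\[
 n\,\E\,1_{\Omega\setminus A}|\bar\xi_1\tilde N\xi_2|
 \le n^{o(1)}\,\E\Bigl[1_{A^{(1)}\setminus A}\sum_{j=2}^m|v_1^*G^{(1)}v_j|\Bigr]\le n^{0.5-0.9+o(1)}\to0 .
\]
So we may replace $A\cap A_0$ by $\Omega$.

Now condition on the samples $3,\dots,m$, with $A_0\cap A'$ holding. Then $1_\Omega=\chi_1\chi_2$, where $\chi_s$ is the indicator of $A(\{s,3,\dots,m\})$. The variables $\chi_s$, $w_s'$, $\xi_s$ are the same functions of the $s$th sample for $s=1,2$, and these two samples are i.i.d.

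\emph{Step 4: the terms $t\ge1$.} Write $\sigma G'=P_+-P_-$ as the difference of its positive and negative parts, and put $Y=v_1^*P_+v_2$. Since $P_-$ has rank $h$, \eqref{eq:basic} gives $\E|v_1^*P_-v_2|^2\le C/n^2$ and $\E|Y|^2\le C/n$. For $1\le t\le t_0$,
\[
 \bigl|\sigma Q_{12}|Q_{12}|^{2t}-Y|Y|^{2t}\bigr|\le n^{o(1)}\bigl(|Q_{12}|+|Y|\bigr)|v_1^*P_-v_2| .
\]
The right side has mean at most $n^{-3/2+o(1)}$, which is negligible in \eqref{eq:goal}. By the Schur product theorem, $Y|Y|^{2t}=Y^{t+1}\bar Y^t$ is a positive semidefinite kernel in $(v_1,v_2)$. With $\varphi_s=\chi_s(w_s')^{t+1}\xi_s$, it follows that
\[
 \E\bigl[\bar\varphi_1\,Y|Y|^{2t}\,\varphi_2\bigr]\ge0 .
\]

\emph{Step 5: the term $t=0$.} Its conditional contribution to \eqref{eq:goal} is $\sigma u'^*G'u'$, where $u'=\sqrt n\,\E_1\chi_1w_1'\xi_1v_1$. We compare $u'$ with $u=ba=\sqrt n\,\E_1w_1\xi_1v_1$. By \eqref{eq:basic} and \eqref{eq:wstable}, both vectors are bounded and
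\[
 |u-u'|^2\le CK\bigl(\E_1(1-\chi_1)+k/n\bigr).
\]
By \eqref{eq:convex}, $\E\,1_{A_0\cap A'}(1-\chi_1)\le\PP(A_0\setminus A)\le Cn^{-0.3}$. So we may replace $u'$ by $u$. Finally, on $A_0\cap A'$ Lemma \ref{lem:block} gives
\[
 |u^*(G'-G_0)u|\le C_0\sum_{i=3}^k|v_i^*G_0u|^2 .
\]
Given $\cF$, the right side has mean at most $Ck/n$. What remains is $\sigma u^*G_0u$, which is nonnegative by hypothesis. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of the first part of Proposition \ref{prop:main}}\label{sec:conclude}

On $A_0$, \eqref{eq:inertia} gives $\cN(H_0,z)\le\ell-h$. Let $\Lambda=\lambda_{\ell+1}(\sigma D)$. In the span of the top $\ell+1$ eigenvectors of $\sigma D$, choose measurably a unit vector $a$ such that
\begin{itemize}
\item $a$ is orthogonal to the eigenvectors of $H_0$ with eigenvalues beyond $z$;
\item $ba$ is orthogonal to the $h$ eigenvectors of $S_0$ with eigenvalues beyond $z$.
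\end{itemize}
This is possible because these are at most $\ell$ linear conditions. Then $\sigma a^*H_0a\le\sigma z$ and $\sigma a^*Da\ge\Lambda$, and Lemma \ref{lem:off} applies. Together with \eqref{eq:HDO} this yields
\[
 \limsup\ \E\,1_{A\cap A_0}(\Lambda-\sigma z)\le0 .
\]
The variable $\Lambda$ is bounded, so this remains true after removing any event of vanishing probability. Also $\PP(A\cap A_0)$ is bounded below. By \eqref{eq:constraint}, we can therefore fix for each $n$ a value of the samples in $U_0$ for which $A_0$ holds and
\[
 \Lambda\le\sigma z+o(1),\qquad \E_0[w_1+z/w_1]\le z+1-c+o(1).
\]
The negative part of $\sigma G_0$ has rank $h$, so we also have $\E_0(\sigma q_1)_-\le h/(\eta n)$.

Along a subsequence, the conditional law of $(\zeta_1,w_1)$ converges to that of a pair $(\zeta,W)$. Here $\zeta$ has law $\nu$, $0\le W\le C_0$, and $\sigma(W-1)\ge0$. Fatou's lemma gives $\E(W+z/W)\le z+1-c$, and (b) gives $D\to\E\,W\zeta\zeta^*$.

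Put $w(\zeta)=\E(W|\zeta)$. Then \eqref{eq:W} holds by Jensen's inequality, and $\lambda_{\ell+1}(\sigma D_w)\le\sigma z$. Wherever $w$ is beyond $\sqrt z$, replace it by $\sqrt z$. This decreases both $w+z/w$ and $\sigma D_w$. We obtain $w\in\cW(z)$ with $\cN(D_w,z)\le\ell$. \qed

\subsection{When the length is constant}

Now assume that $\sigma=1$, $|v_1|\le C$, and $|v_1|^2\to c$ in probability. We show that on $A_0$ the variable $q_1$ converges in probability to a constant. The samples in Section \ref{sec:conclude} can then be fixed so that $W$ is constant, which proves the second part of Proposition \ref{prop:main}.

We first claim that
\begin{equation}\label{eq:fourth}
 \sup_{\|M\|\le1}\ n\,\E|v_2^*Mv_1|^4\to0 .
\end{equation}
Let $\Pi$ be the spectral projection of $S_0$ for $(z,\infty)$. Changing one sample changes $\tr\Pi$ by at most $1$, so its variance is at most $m$ by the Efron--Stein inequality. Since $\PP(\tr\Pi=h)$ is bounded below, $\E\tr\Pi\le C\sqrt n$. Take any sequence of matrices $M$ with $\|M\|\le1$, and put $u=Mv_1$. Then $\E|\Pi u|^2\to0$, while
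\[
 \sum_{i\in U_0}|v_i^*(u-\Pi u)|^2\le z|u|^2\le C .
\]
Fix $\theta>0$. It follows that, with probability tending to one, at most $C/\theta^2$ indices $i\in U_0$ have $|v_i^*u|>\theta$.

Given $v_1$, the number of these indices is binomial. Its mean $\beta$ is at most $C/\theta^2$ by Markov's inequality. A binomial variable with mean bounded below and a growing number of trials exceeds any fixed number with probability bounded below. Hence $\beta\to0$ in probability, and so $\E\beta\to0$. Now $n\E|v_2^*u|^4\le C\theta^2+C\E\beta$. Since $\theta$ is arbitrary, \eqref{eq:fourth} follows.

Fix $t>0$. Let $R=(S_0+t)^{-1}$ and $\bar R=\E R$, and let $R_i$ be the same resolvent with the sample $i\in U_0$ removed. The Efron--Stein inequality, the Sherman--Morrison formula and \eqref{eq:fourth} give
\[
 \E|v_1^*(R-\bar R)v_1|^2\le\sum_{i\in U_0}\E|v_1^*R_iv_i|^4\to0 .
\]
Since $\|R-R_i\|_1\le1/t$, and $(v_i,R_i)$ has the law of $(v_1,R_i)$, we also have $\E|v_i^*(R_i-\bar R)v_i|\to0$.

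Let $\mu\in(0,1/t)$ solve $1/\mu=t+1/(1+c\mu)$, and put $\Delta=\E|v_1^*\bar Rv_1-c\mu|$. In the identity
\[
 I-tR=\sum_{i\in U_0}\frac{v_iv_i^*R_i}{1+v_i^*R_iv_i},
\]
replace each denominator by $1+c\mu$ and take expectations. Using $\|v_iv_i^*R_i\|_1\le C/t$ and (c), we get
\[
 \frac1n\|I-\bar R/\mu\|_1\le\frac{C\Delta}t+o(1),
\]
with $C$ independent of $t$. By \eqref{eq:basic} and $|v_1|^2\to c$,
\[
 \Delta\le\frac1n\|\bar R-\mu I\|_1+o(1)\le\frac{C\Delta}{t^2}+o(1).
\]
Thus $v_1^*(S_0+t)^{-1}v_1\to c\mu$ in probability for every large $t$.

The functions $\lambda\mapsto(\lambda+t)^{-1}$, for large $t$, span a dense subspace of $C_0([0,\infty))$. So $v_1^*\phi(S_0)v_1$ converges in probability to a constant for every $\phi$ in that space. Choose $\phi$ equal to $(z-\lambda)^{-1}$ outside $[z-\eta,z+\eta]$. Then $q_1=v_1^*\phi(S_0)v_1$ on $A_0$, and the proof is complete. \qed

\section{Proof of Theorems \ref{thm1}--\ref{thm4}}\label{sec:proof}

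Fix $j$. Put $L=L_j^+$ and $\ell=j-1$ if $\sigma=1$, and put $L=L_j^-$ and $\ell=r-j$ if $\sigma=-1$. Call a pair $(z,w)$ \emph{admissible} if $z>0$ is beyond $1$, $w\in\cW(z)$, and $\cN(D_w,z)\le\ell$. These are the pairs in \eqref{eq:L+} and \eqref{eq:L-}.

\subsection{The values of the bounds}\label{sec:values}

We prove Theorem \ref{thm3}, and show along the way that $L$ is attained by an admissible pair.

Since $w+z/w\ge2\sqrt z$, the set $\cW(z)$ is empty when $|\sqrt z-1|<\sqrt c$. At $z=(1+\sigma\sqrt c)^2$ it contains only $w=\sqrt z$, up to null sets. This pair is admissible exactly when $\sigma(\alpha_j-1)\le\sqrt c$, which settles that case.

Suppose that $\sigma(\alpha_j-1)>\sqrt c$. Write $\psi=\psi(\alpha_j)$ and $w_*=\psi/\alpha_j=1+c/(\alpha_j-1)$. Then $w_*$ lies strictly between $1$ and $\sqrt\psi$, and
\begin{equation}\label{eq:wstar}
 w_*+\psi/w_*=\psi+1-c .
\end{equation}
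So $(\psi,w_*)$ is admissible.

Next take admissible pairs with $z\to L$. Their weights are bounded above and away from zero, so a subsequence converges weak-$*$ in $L^\infty(\nu)$. The matrices $D_w$ converge, and \eqref{eq:W} passes to the limit by convexity. Thus $L$ is attained. In particular $L\ne(1+\sigma\sqrt c)^2$, and \eqref{eq:range+} and \eqref{eq:range-} follow.

We claim that
\begin{equation}\label{eq:const}
 \text{if $(z,w)$ is admissible and $w$ is constant, then }\sigma z\ge\sigma\psi .
\end{equation}
Otherwise $\sigma w\le\sigma z/\alpha_j<\sigma w_*$, so $w$ lies between $1$ and $w_*$. The function $w+\psi/w$ strictly decreases as $w$ moves from $1$ to $\sqrt\psi$. Therefore
\[
 z+1-w-z/w\ \le\ \psi+1-w-\psi/w\ <\ \psi+1-w_*-\psi/w_*=c,
\]
which contradicts \eqref{eq:W}.

Suppose that $|e_j^*\zeta|$ is constant and $\ell=0$. If $(z,w)$ is admissible, then $\bar w=\int w\,d\nu$ belongs to $\cW(z)$ by Jensen's inequality. Moreover $\sigma\alpha_j\bar w=\sigma(D_w)_{jj}\le\sigma z$. So $(z,\bar w)$ is admissible, and \eqref{eq:const} gives $L=\psi$.

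Suppose instead that $\alpha_j$ is simple and $|e_j^*\zeta|$ is not constant. The functions $1$ and $|e_j^*\zeta|^2$ are linearly independent in $L^1(\nu)$. So there is a bounded real $\varphi$ with $\int\varphi\,d\nu=\sigma$ and $\int\varphi|e_j^*\zeta|^2d\nu=-\sigma$. For $w=w_*+\epsilon\varphi$, by \eqref{eq:wstar},
\begin{align*}
 \int(w+\psi/w)\,d\nu&=\psi+1-c-\epsilon\,|1-\psi/w_*^2|+O(\epsilon^2),\\
 \sigma\lambda_j(D_w)&=\sigma\psi-\epsilon+O(\epsilon^2).
\end{align*}
For small $\epsilon>0$, all the conditions for admissibility hold with a positive margin at $z=\psi$. They then hold for nearby $z$, so $L\ne\psi$.

Finally, $\sigma(w-1)\ge0$ implies $\sigma L\ge\sigma\alpha_j$ for every $\nu$. Take $\nu$ with $\nu(\{0\})=1-\rho$, and let $w$ be $\sqrt z$ at $0$ and $1$ elsewhere. Then $D_w=\diag(\alpha_1,\dots,\alpha_r)$, and \eqref{eq:W} reads $(1-\rho)(\sqrt z-1)^2\ge c$. Letting $\rho\to0$ proves the last assertion of Theorem \ref{thm3}. \qed

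\subsection{When the distribution is arbitrary}

We prove the first assertions of Theorems \ref{thm1} and \ref{thm2}. Suppose that one of them fails. Then, for some small $\epsilon>0$, the event $\cN(B_p,L-\sigma\epsilon)\le\ell$ has probability bounded below along a subsequence.

Call a sample \emph{bad} if $|\zeta|^2>K$ or $|y|^2>Kn$. This has probability $\pi\le C/K\to0$. By (A), $|\zeta|^2$ is uniformly integrable. Hence, with probability tending to one, there are $o(n)$ bad samples and $\frac1n\sum_{\rm bad}|\zeta_i|^2=o(1)$. For each $p$, fix indices and values of the bad samples with these properties, such that the conditional probability of our event stays bounded below. The remaining $n_0=n-o(n)$ samples are conditionally i.i.d.

Let $P$ be the orthogonal projection of $\C^{p-r}$ onto the orthogonal complement of the bad $y_i$. Identify its range with $\C^d$, where $d/n\to c$. For the good samples, consider the pairs
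\[
 \sqrt{1-\pi}\,\bigl(\zeta_i,\ Py_i/\sqrt n\bigr).
\]
They satisfy (a) and (b). They also satisfy (c), because
\[
 \Sigma=P\,\E[yy^*1_{\rm good}]\,P\le I,\qquad \tr(I-\Sigma)\le\E|y|^21_{\rm bad},
\]
and the last quantity is $o(n)$ under (B).

The compression of $B_p$ to $\C^r\oplus\C^d$ differs from $(1-\pi)^{-1}B_{[n_0]}$ by a matrix of norm $o(1)$. A compression cannot increase $\cN$. Hence \eqref{eq:hyp} holds with $z_0=L-\sigma\epsilon/2$. Proposition \ref{prop:main} now gives an admissible pair with $\sigma z<\sigma L$, which contradicts the definition of $L$.

For the second assertion of Theorem \ref{thm1}, it suffices to consider a subsequence on which $\E s_1^{(p)}\le C$. Put $X_i=|y_i|^2/n$, so that $\max_iX_i\le s_1^{(p)}$. Then $\PP(\max_iX_i\le2C)\ge1/2$, and by independence
\[
 C\ge\sum_{i=1}^n\E\bigl[X_i\,1\{X_i>2C\}\,1\{\max_{l\ne i}X_l\le2C\}\bigr]\ge\frac n2\,\E\bigl[X_11\{X_1>2C\}\bigr].
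\]
So (B) holds along this subsequence, and the first assertion applies.

For Theorem \ref{thm4}, note that $|y|^2/p\to1$ in probability and $\E|y|^2/p\to1$ together imply (B). Repeat the argument above with $\psi(\alpha_j)$ in place of $L$, now calling a sample bad if $|\zeta|^2>K$ or $|y|^2>2p$. Then $|v_1|$ is bounded. Also $|v_1|^2\to c$ in probability, because $P$ removes only $o(n)$ dimensions. The second part of Proposition \ref{prop:main} gives an admissible pair with constant $w$ and $z<\psi(\alpha_j)$. This contradicts \eqref{eq:const}. \qed

\subsection{When the distribution is extremal}

It remains to construct the examples. By Section \ref{sec:values} there is an admissible pair $(L,w)$. By \eqref{eq:W}, $w$ is not a.s.\ equal to $1$. Set
\[
 \gamma_0=\int(1-1/w)\,d\nu,\qquad \tau=\frac{1-1/w}{\gamma_0}.
\]
Then $\gamma_0$ has sign $\sigma$, the function $\tau$ is bounded and nonnegative with mean $1$, and $w=1/(1-\gamma_0\tau)$. The vector $x=(\zeta,\sqrt{\tau(\zeta)}\,g)$ satisfies $\E xx^*=T_p$, (A) and (B). We use the notation of Section \ref{sec:known} with $v_i=y_i/\sqrt n$ and $U=[n]$. Condition \eqref{eq:W} becomes
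\begin{equation}\label{eq:fgamma}
 \gamma_0f(\gamma_0)=c+\int(w-1)\,d\nu\le\gamma_0L,\qquad\text{so that}\qquad\sigma f(\gamma_0)\le\sigma L .
\end{equation}

We first check that the extreme eigenvalue of $S$ on the side $\sigma$ has a limit that is not beyond $L$.
\begin{itemize}
\item If $\sigma=1$, then $f$ is convex on $(0,\gamma_0]$ and $f(0+)=\infty$. Every $t>L$ thus equals $f(\gamma)$ for some $\gamma\in(0,\gamma_0)$ with $f'(\gamma)<0$. Parts (ii) and (iii) of Proposition \ref{prop:known} apply.
\item If $\sigma=-1$, then \eqref{eq:fgamma} gives $\nu(\tau>0)\ge\int(1-w)\,d\nu>c$. By part (iv), the limit is at least $f(\gamma_0)\ge L$.
\end{itemize}

Fix $z>0$ beyond $L$. As $t$ moves from $\sigma\infty$ to $z$, the function $\gamma(t)$ is continuous, starts from $0$ and has sign $\sigma$. It never equals $\gamma_0$, because $f(\gamma(t))=t\ne f(\gamma_0)$. Hence $\gamma(z)$ lies between $0$ and $\gamma_0$, and $\hat w=1/(1-\gamma(z)\tau)$ lies between $1$ and $w$.

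We claim that $H\to D_{\hat w}$ in probability. On an event of probability tending to one, $\cN(S,z)=0$ and $\|N\|\le C$. Proposition \ref{prop:known} applies also with one sample removed, so Chebyshev's inequality gives $g_1^*G^{(1)}g_1/n\to\gamma(z)$ in probability. By Lemma \ref{lem:block}, $N_{11}-\hat w(\zeta_1)\to0$ in probability. Exchangeability, dominated convergence and the law of large numbers now give
\[
 \frac1n\sum_iN_{ii}\zeta_i\zeta_i^*\to D_{\hat w}\qquad\text{in probability}.
\]
For the off-diagonal part, multiply the $g_i$ by independent uniform signs $\varepsilon_i$. This preserves the law of the sample and the matrix $S$, and it multiplies $N_{il}$ by $\varepsilon_i\varepsilon_l$. Averaged over the signs, the squared Hilbert--Schmidt norm of the off-diagonal part is at most
\[
 \frac2{n^2}\sum_{i,l}|N_{il}|^2|\zeta_i|^2|\zeta_l|^2\le2\|N\|^2\cdot\frac{\max_i|\zeta_i|^2}n\cdot\frac1n\sum_l|\zeta_l|^2 .
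\]
This tends to zero in probability, and the claim follows.

Since $\sigma\lambda_j(D_{\hat w})\le\sigma\lambda_j(D_w)\le\sigma L<\sigma z$, formula \eqref{eq:inertia} gives $\PP(\cN(B_p,z)\le\ell)\to1$. This holds for every $z>0$ beyond $L$. Together with the bounds already proved, it shows that $s_j^{(p)}\to L_j^+$ when $\sigma=1$ and $s_{p-r+j}^{(p)}\to L_j^-$ when $\sigma=-1$, in probability. The proofs of Theorems \ref{thm1} and \ref{thm2} are complete. \qed

\end{document}
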